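# Supervisory Control for Buffered Behavior Composition: The Limits of Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study behavior composition when requests wait in a FIFO buffer. A fully informed supervisor decides when to admit a request and when to delegate the oldest one. It may refuse requests of designated kinds, and it must keep serving forever. With no further specification and only two available behaviors, it is undecidable whether some finite buffer makes a problem solvable, and solvability with an unbounded buffer is $\Sigma^1_1$-complete. The proof uses four kinds of choice: requests, refusals, delegations and nondeterministic outcomes. If any one is absent, the two questions coincide and are decidable, even under parity constraints. In particular, the existence of a composition with bounded lookahead is 2EXPTIME-complete, for both deterministic and nondeterministic behaviors.

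## 1 Introduction

In this paper, we determine how a request buffer changes the difficulty of *behavior composition*, the task of implementing a target module by delegating each of its actions to one of several available devices [2].

The classical problem is EXPTIME-complete [2, 3]. It may have no solution simply because a delegation is due before the user has revealed what comes next. Two remedies are known. One lets the controller *look ahead* at a bounded number of requests [6]. The other replaces the target by a *realizable fragment*, which withholds some requests or makes the user commit early [4, 5]. Felli, Yadav and Sardina [1] recast composition as the supervision of a discrete event system (DES). They obtained supremal fragments for deterministic systems by turning requests into controllable events.

Their plant lets us combine early requests with controllable ones, and with nondeterministic devices. We add a buffer between the user and the devices, and let the supervisor decide when to fill it and when to drain it. Filling it reveals the user's intentions before a delegation is made. Draining it reveals the state of the devices before another request is accepted. The design question is whether some capacity is enough, and if so, which.

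Throughout, the target is deterministic and nonterminating, and the supervisor observes every event. Our contributions are the following.

- It is undecidable whether some finite capacity suffices, and the least sufficient capacity has no computable bound. Solvability with an unbounded buffer is $\Sigma^1_1$-complete. These results concern instances with no added constraint, and hold for two behaviors, one of which has a single state (Theorem 1).
- If the choice of requests, refusals, delegations or outcomes is removed, a buffer of doubly exponential capacity is as good as an unbounded one. Solvability is then decidable, even under a constraint given by a deterministic parity automaton (Theorem 2).
- Without refusals, the question is whether a composition with bounded lookahead exists. This problem is 2EXPTIME-complete for both deterministic and nondeterministic behaviors, and doubly exponential lookahead can be necessary (Theorem 3).

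The first result does not follow from the undecidability of machines with FIFO channels [14]. Our plant has one channel and no feedback: the target cannot see the devices, and the devices cannot see the newest requests. Nor is any timing imposed on the supervisor, so extra capacity never hurts. We show that the supervisor's need for information is enough to force it to run an arbitrary computation in the buffer.

## 2 Preliminaries

### 2.1 The Behavior Composition Problem

A *behavior* is a tuple $\mathcal B=\langle B,A,b_0,\delta\rangle$, with finite sets $B$ of states and $A$ of actions, an initial state $b_0$, and sets $\delta(b,a)\subseteq B$ of possible *outcomes*. It can execute $a$ in state $b$ if $\delta(b,a)\ne\emptyset$. It is *deterministic* if no such set has more than one element.

A *system* is a tuple $\mathcal S=\langle\mathcal B_1,\dots,\mathcal B_n\rangle$ of behaviors over $A$. A *target* is a deterministic behavior $\mathcal T=\langle T,A,t_0,\delta_t\rangle$ in which every state has an outgoing transition. The user issues *requests* along a path of $\mathcal T$. A request is *served* by delegating it to a behavior that can execute it. That behavior moves to an outcome which is observed but not controlled, and the others stay where they are. An *exact composition* is a delegation policy that serves every request as soon as it is issued.

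### 2.2 Supervisors and Games

A *plant* is a deterministic transition system whose events are either controllable or uncontrollable. A *supervisor* maps each string of events to a set of enabled events containing all uncontrollable ones. The *closed loop* consists of the plant's strings in which every event was enabled [10].

A sequence of colors from $\{0,\dots,d-1\}$ satisfies the *parity condition* if the largest color occurring infinitely often is even. In a finite turn-based parity game, one of the players has a winning strategy that depends only on the current position. The winner of a game of size $m$ with $d$ colors can be found in time $m^{O(d)}$ [11].

## 3 DES-based Buffered Composition

**Definition 1.** An *instance* consists of a system $\mathcal S$, a target $\mathcal T$, a set $A_c\subseteq A$ of *refusable* requests, and a *constraint* $\mathcal C$. Requests outside $A_c$ are *mandatory*. The constraint is a complete deterministic parity automaton that reads the request, behavior index and outcome of each service. The instance is *unconstrained* if $\mathcal C$ has a single state, of color 0.

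A constraint can say, for example, that a task must be finished once it has been started, a kind of requirement proposed in [1].

**Definition 2.** Let $k\in\{1,2,\dots\}\cup\{\omega\}$. The *buffered composition plant* $\mathcal G_k$ has states $\langle t,\vec b,w,m\rangle$. Here $t\in T$, $\vec b\in B_1\times\dots\times B_n$, the buffer $w\in A^*$ has length at most $k$, and $m\in\{0,\mathsf{open},1,\dots,n\}$. The initial state is $\langle t_0,\vec b_0,\epsilon,0\rangle$. The transitions are:

1. $\langle t,\vec b,w,0\rangle\xrightarrow{\mathsf{open}}\langle t,\vec b,w,\mathsf{open}\rangle$ if $|w|<k$;
2. $\langle t,\vec b,w,\mathsf{open}\rangle\xrightarrow{a}\langle t',\vec b,wa,0\rangle$ if $t'\in\delta_t(t,a)$;
3. $\langle t,\vec b,aw,0\rangle\xrightarrow{j}\langle t,\vec b,aw,j\rangle$ for $1\le j\le n$;
4. $\langle t,\vec b,aw,j\rangle\xrightarrow{b'}\langle t,\vec b[j\mapsto b'],w,0\rangle$ if $b'\in\delta_j(b_j,a)$.

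The controllable events are $\mathsf{open}$, the refusable requests and the indexes $j$.

Transitions 1 and 2 *admit* a request. Transitions 3 and 4 serve one.

**Definition 3.** An instance is *$k$-solvable* if $\mathcal G_k$ has a supervisor such that every finite closed-loop string can be extended, and every infinite one contains infinitely many services, whose sequence is accepted by $\mathcal C$.

Thus every admitted request is eventually served, and the supervisor cannot succeed by refusing everything. A $k$-solvable instance is $k'$-solvable for all $k'\ge k$.

For unconstrained instances with $A_c=\emptyset$, the plant $\mathcal G_1$ is essentially the composition plant of [1], and 1-solvability means that an exact composition exists. Whenever $A_c=\emptyset$, the supervisor may as well keep a finite buffer full, since it can ignore requests that it has seen early. Capacity $k+1$ then amounts to lookahead $k$, as in [6] but without final states. With refusals, a full buffer is no longer harmless.

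**Example 1.** A mining target repeats three steps: *load*; then *toDepot* or *toPort*; then *repair* or *park*. Only *repair* and *park* are refusable. The first truck executes *load* and *toDepot*, after which it nondeterministically needs either *repair* or *park* to return to its initial state. The second truck cycles through *load*, *toPort* and *park*.

Capacity 1 fails, because the user can name the destination that the loaded truck does not serve. Capacity 2 suffices. The supervisor admits two requests, serves both, and only then admits the appropriate third one. Keeping the buffer full fails, because *repair* or *park* would be accepted before the outcome of *toDepot* is known.

It is convenient to view $\mathcal G_k$ as a game. A solution remains a solution if we prune it as follows: where an uncontrollable event is possible, disable all controllable events, and elsewhere keep just one possible enabled event. We may therefore assume that each target state has an owner. If it offers a mandatory request, it belongs to the *environment* (he), and its refusable requests are deleted. Otherwise it belongs to the *controller* (she).

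At each turn the controller chooses between admitting and serving, as far as the buffer allows. In an admission, the owner of the target state picks the request. In a service, she picks the behavior and he picks the outcome. She wins if there are infinitely many services and $\mathcal C$ accepts. The instance is $k$-solvable exactly when she has a winning strategy.

## 4 Undecidability of Buffered Composition

### 4.1 From Queue Machines to Composition

A *queue machine* is a tuple $\mathcal M=\langle P,p_0,\Gamma,\gamma_1,\lambda,V\rangle$. It has a finite set of states $P$ with initial state $p_0$, a finite alphabet $\Gamma$, a function $\lambda:P\times\Gamma\to P$, and a regular, possibly empty, set $V(p)\subseteq\Gamma^+$ for each state $p$. Its queue initially holds $\gamma_1$. In each step it removes the first symbol, updates its state, and appends a word allowed by the new state.

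Formally, an *infinite run* is a sequence of words $v_1,v_2,\dots$ such that
$$\gamma_1\gamma_2\gamma_3\cdots=\gamma_1v_1v_2\cdots,\qquad p_i=\lambda(p_{i-1},\gamma_i),\qquad v_i\in V(p_i).$$
Put $n_i=1+|v_1\cdots v_i|$. The queue has length $n_i-i\ge1$ after step $i$. The *width* of the run is $\sup_i(n_i-i)$.

We build an unconstrained instance $I_{\mathcal M}$. Its target issues an infinite sequence of *cells*. Cell $i$ consists of five requests:
$$\mathsf{write}(\gamma_i,\tau_i,\alpha_i)\quad \mathsf{reply}(e_i,\alpha'_i)\quad \mathsf x\quad\mathsf y\quad\mathsf{check}.$$
Here $\gamma_i\in\Gamma$, the *tag* $\tau_i$ and the *echo* $e_i$ are bits, and $\alpha_i,\alpha'_i\in\{0,1,-\}$. A value of $\alpha_i$ or $\alpha_i'$ other than $-$ is a *call*. Cell 1 begins with the fixed requests $\mathsf{write}(\gamma_1,0,-)$ and $\mathsf{reply}(0,-)$. In later cells all parameter values are allowed. Exactly the $\mathsf{write}$ requests are refusable. So the controller chooses the writes and the environment chooses the replies.

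There are two behaviors. The behavior $\mathcal B_2$ has one state, with loops on $\mathsf x$ and $\mathsf y$. All other requests must go to $\mathcal B_1$, the *referee*. Let $x_i=1$ if the request $\mathsf x$ of cell $i$ is delegated to the referee, and $x_i=0$ otherwise. Define $y_i$ in the same way, and put $y_0=1$. The referee knows $x_i$ and $y_i$ when it receives the $i$th $\mathsf{check}$.

The written symbols determine states $p_i=\lambda(p_{i-1},\gamma_i)$. For $j\ge i$, let $\mathrm{Good}(i,j)$ mean that there is an $h$ with $i\le h<j$ such that

- $\gamma_{h+1}\cdots\gamma_j\in V(p_i)$;
- the cells $h+1,\dots,j$ all have tag $i\bmod 2$; and
- $e_h\ne y_{i-1}$.

Given $p_i$, $i\bmod2$ and $y_{i-1}$, this is a regular property of the cells $i,\dots,j$.

The referee has a state $\top$ with loops on all actions, and a *dead* state with no transitions. The controller loses if the dead state is entered, since another $\mathsf{check}$ must eventually be served. The remaining states implement two modes.

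- In *normal mode*, the referee accepts cell $i$ and remembers its contents, together with $p_i$, $i\bmod 2$ and $y_{i-1}$. On $\mathsf{check}$ there are three outcomes: stay in normal mode, or start a *challenge* with a bit $\beta\in\{0,1\}$. This is the only nondeterminism in the system.
- After a challenge in cell $i$, the referee accepts requests until it meets the first call in a later cell.
  - If this call is in a reply, the referee becomes dead if the call equals $x_i$, and moves to $\top$ otherwise.
  - If it is in the write of cell $j+1$, the referee moves to $\top$ if the call equals $\beta$ and $\mathrm{Good}(i,j)$ holds, and becomes dead otherwise.

This takes finite memory, so $I_{\mathcal M}$ is computable from $\mathcal M$.

The construction rests on two mechanisms. First, a challenge makes the players reveal where the buffer ended. The controller cannot safely call before that point, because she did not know $\beta$ when those requests were admitted. She cannot wait either, because the environment now knows $x_i$. Second, echoes certify that a cell is old. The controller can ensure $e_h\neq y_{i-1}$ only by seeing $e_h$ before she chooses $y_{i-1}$. This prevents her from inserting extra cells between two checks.

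### 4.2 Correctness

**Lemma 1 (Completeness).** *If $\mathcal M$ has an infinite run, then $I_{\mathcal M}$ is $\omega$-solvable. If the run has finite width $W$, then $I_{\mathcal M}$ is $5(W+1)$-solvable.*

*Proof.* The controller first admits cell 1. As long as there is no challenge, she proceeds in phases $i=1,2,\dots$, each with two steps.

1. She admits the cells $n_{i-1}+1,\dots,n_i$ in full. She writes $v_i$ in them, with tags $i\bmod2$ and no calls.
2. She serves cell $i$. She chooses $y_i\ne e_{n_i}$. If the environment has made a call in the cells $i+1,\dots,n_i$, she chooses $x_i$ different from the first such call.

Then $\mathrm{Good}(i,n_i)$ holds with $h=n_{i-1}$. For $i=1$, this uses $e_1=0\ne y_0$.

Suppose a challenge with bit $\beta$ occurs in cell $i$. She admits the write of cell $n_i+1$ with the call $\beta$. The first call after cell $i$ is either this one or an environment's call different from $x_i$. In both cases, draining the buffer takes the referee to $\top$. From then on she serves each request immediately.

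Every request is therefore served. During phase $i$ and any ensuing challenge, the buffer holds at most $5(n_i-i+1)$ requests. ∎

**Lemma 2 (Soundness).** *If $I_{\mathcal M}$ is $k$-solvable, where $k\le\omega$, then $\mathcal M$ has an infinite run of width at most $k$.*

*Proof.* Fix a winning strategy for the controller. Let the environment make no calls and no challenges. In every reply except the first, let him use the echo $y_m$, where $m$ is the number of checks served so far. In the resulting play, let $g(i)$ be the number of writes that have been admitted when the $i$th check is served. Put $g(0)=1$. The function $g$ is nondecreasing.

We claim that $\mathrm{Good}(i,g(i))$ holds for all $i\ge1$. Suppose it fails for some $i$. The environment can then deviate at the $i$th check by starting a challenge. If the controller has made a call in the cells $i+1,\dots,g(i)$, he takes $\beta$ different from the first such call. In every reply admitted afterwards, he calls $x_i$.

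The first call after cell $i$ now occurs no later than the reply of cell $g(i)+1$. There are three cases:

- it is his, and it equals $x_i$;
- it is hers and lies in a cell up to $g(i)$, so it differs from $\beta$;
- it is hers and lies in cell $g(i)+1$, so the referee tests $\mathrm{Good}(i,g(i))$.

In each case the referee becomes dead when that call is served. This contradicts the choice of her strategy and proves the claim.

Let $h$ witness $\mathrm{Good}(i,g(i))$. We show that $h=g(i-1)$. Cell $g(i-1)$ has tag $(i-1)\bmod2$, by the claim for $i-1$ or by the definition of cell 1. It is therefore not among the cells $h+1,\dots,g(i)$, which gives $g(i-1)\le h$.

Suppose $h>g(i-1)$. Then $h\ge2$, and at least $i-1$ checks had been served when the reply of cell $h$ was admitted. Since $h<g(i)$, that reply was admitted before the $i$th check was served. Hence $e_h=y_{i-1}$, contrary to the choice of $h$.

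It follows that the words $v_i=\gamma_{g(i-1)+1}\cdots\gamma_{g(i)}$ belong to $V(p_i)$ and form an infinite run with $n_i=g(i)$. At the $i$th check, the writes of the cells $i+1,\dots,g(i)$ are all in the buffer. So $n_i-i\le k$. ∎

**Theorem 1.** *For unconstrained instances:*

1. *Deciding whether an instance is $k$-solvable for some finite $k$ is $\Sigma^0_1$-complete. The least such $k$, when it exists, is not bounded by any computable function of the size of the instance.*
2. *Deciding $\omega$-solvability is $\Sigma^1_1$-complete.*

*The lower bounds hold for two behaviors, one of which has a single state. Those in part 1 hold even for instances promised to be $\omega$-solvable.*

*Proof.* A queue machine that appends one or two prescribed symbols per step is a finite control sweeping an extensible circular tape. It can simulate a Turing machine in the usual way, with one sweep per step.

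(1) For finite $k$, the game $\mathcal G_k$ is finite and can be solved. This gives membership in $\Sigma^0_1$.

Given a Turing machine, let $\mathcal M$ simulate it on empty input, adding a blank cell at each simulated step. If the Turing machine halts, $\mathcal M$ rotates its queue forever without enlarging it. The unique run of $\mathcal M$ is infinite, and it has finite width exactly when the Turing machine halts. By Lemmas 1 and 2, $I_{\mathcal M}$ is always $\omega$-solvable, and it is solvable with a finite buffer exactly when the Turing machine halts. A computable bound on the least capacity would thus decide the halting problem.

(2) A supervisor is a function on finite strings, and absence of deadlock is an arithmetical property of it. By König's lemma, all infinite closed-loop strings have infinitely many services if and only if, for every $m$, there is an $\ell$ such that all closed-loop strings of length $\ell$ have at least $m$ services. This is arithmetical too, so the problem is in $\Sigma^1_1$.

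Deciding whether a primitive recursive tree $\Theta\subseteq\mathbb N^*$ has an infinite branch is $\Sigma^1_1$-complete [12]. Let $\mathcal M$ keep a sequence of numbers on its tape, with $m$ written as $1^{m+1}$. It repeatedly extends the sequence by one number, using a state $p$ with $V(p)=1^+$, and tests whether the sequence is in $\Theta$. If not, it enters a state $p'$ with $V(p')=\emptyset$. Then $\mathcal M$ has an infinite run exactly when $\Theta$ has an infinite branch. Lemmas 1 and 2 complete the reduction. ∎

## 5 Decidable Cases

In $I_{\mathcal M}$, each player makes choices at each end of the buffer. We now show that all four kinds of choice are needed. Consider the following restrictions:

- **(a) No refusals.** $A_c=\emptyset$.
- **(b) No choice of outcome.** All behaviors are deterministic.
- **(c) No choice for the user.** Each target state offers at most one mandatory request. This includes the case $A_c=A$.
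- **(d) No choice of delegation.** Each action labels transitions of at most one behavior.

### 5.1 Upper Bounds

Let $Q$ consist of all pairs of a system state and a state of $\mathcal C$, together with a sink $\bot$. Let $q_0$ be the initial pair. A pair has the color of its $\mathcal C$-state, and $\bot$ has color 1. We allow only executable delegations, and a request that nobody can execute leads to $\bot$. Serving is then always possible. The controller wins if she serves infinitely often and the visited states satisfy the parity condition.

Let the colors be $0,\dots,d-1$, with $d\ge2$, and put
$$R=Q\times\{0,\dots,d-1\},\qquad K=|T|\cdot2^{|R|^2}.$$
The *result* of serving a word from a state $q$ is the element of $R$ formed by the final state and the largest color entered. The empty word has result $(q,0)$.

The first lemma adapts the block game of Klein and Zimmermann [9]. They describe a block by the results that the controller can reach. Here outcomes are not known in advance, so we describe it by sets of results that the environment can force.

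**Lemma 3.** *In case (a), $\omega$-solvability is equivalent to $2K$-solvability and is decidable in doubly exponential time.*

*Proof.* A word $w$ *supports* a function $f:R\to2^R$ if, for every $(q,c)\in R$, the environment can force the result of serving $w$ from $q$ into $f(q,c)$. Let $L(t,f,t')$ be the set of words that support $f$ and lead the target from $t$ to $t'$.

For $Z\subseteq R$, let $\mathrm{pre}_w(Z)$ be the set of pairs $(q,c)$ from which he can force a result in $Z$ on $w$, when $c$ counts as a color already entered. Then $\mathrm{pre}_{aw}=\mathrm{pre}_a\circ\mathrm{pre}_w$. Moreover, $w$ supports $f$ exactly when $(q,0)\in\mathrm{pre}_w(f(q,c))$ for all $(q,c)$.

Hence $L(t,f,t')$ is accepted by a nondeterministic automaton with $K$ states. A state records the current target state and the tuple $(\mathrm{pre}_z(f(\rho)))_{\rho\in R}$ for the unread suffix $z$. In particular, the language is infinite as soon as it contains a word of length $K$.

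Define a parity game $H$ with positions $(t,Z)$, where $\emptyset\ne Z\subseteq R$. It starts at $(t_0,\{(q_0,0)\})$. In each round the environment picks $f$ and $t'$ such that $L(t,f,t')$ is infinite. The controller then picks $\rho=(q,c)\in Z$. The round has color $c$, and play moves to $(t',f(\rho))$. He always has a move, since he can take $f$ constantly equal to $R$.

*If the environment wins $H$, he wins $\mathcal G_\omega$.* He issues requests in blocks $w_0,w_1,\dots$. Put $\rho_0=(q_0,0)$, and let $\rho_{i+1}$ be the result of serving $w_i$. He treats the $\rho_i$ as the controller's moves in $H$.

Knowing $\rho_0,\dots,\rho_{i-1}$, he obtains a move $f_i,t_{i+1}$ from his strategy in $H$. The language $L(t_i,f_i,t_{i+1})$ is infinite and regular, so it contains a set $uv^+z$ with $v\neq\epsilon$. He issues $uvvv\cdots$ until all earlier blocks have been served. If this never happens, he wins. Otherwise, at that moment he fixes a word $w_i\in uv^+z$ that extends what he has issued of this block.

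Thus $w_i$ is fixed before its service starts, and he can force $\rho_{i+1}\in f_i(\rho_i)$. He also knows $\rho_i$ before he has to start $w_{i+1}$. The $\rho_i$ form a play of $H$ consistent with his strategy, and their colors are the maxima of the blocks. So the parity condition fails.

*If the environment wins $\mathcal G_{2K}$, he wins $H$.* Let $\sigma$ be his winning strategy, and divide requests into blocks of length $K$. At the position $(t,Z)$ reached after $i$ rounds of $H$, he maintains a block $w$ that can be issued from $t$, and a $\sigma$-consistent history $h_\rho$ for each $\rho\in Z$. In $h_\rho$, exactly $i$ blocks have been served, the last with result $\rho$, and the buffer holds $w$. For $i=0$, the single history consists of the first $K$ admissions.

To make his move, he extends each $h_\rho$ by $K$ admissions, in which $\sigma$ issues some block $w_\rho$. Let $f(\rho)$ be the set of results that the controller can then obtain by serving $w$ against $\sigma$. Put $f(\rho)=R$ for $\rho\notin Z$. The word $w$ supports $f$ and has length $K$. So $f$, with the target state reached by $w$, is a legal move.

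Suppose she answers $\rho$. For each $\rho'\in f(\rho)$, he keeps one of the extensions of $h_\rho$ with result $\rho'$. All of them have the same buffer $w_\rho$, so the invariant is restored. The histories selected by her answers extend one another. Their limit is a $\sigma$-consistent play with infinitely many services, so it violates the parity condition. The play of $H$ does too.

Finally, if he wins $\mathcal G_\omega$, he wins $\mathcal G_{2K}$. So he wins all three games or none. In the latter case the controller wins $\mathcal G_{2K}$ by determinacy, and hence also $\mathcal G_\omega$. The game $H$ can be built in time polynomial in $K$ and the instance. It has $d$ colors, so it can be solved in doubly exponential time. ∎

**Lemma 4.** *In case (b), $\omega$-solvability is equivalent to $2K$-solvability and is decidable in doubly exponential time.*

*Proof.* For a word $w$, let $m_w(q)$ be the set of possible results of serving $w$ from $q$. The controller can obtain any of them, and $m_{wa}$ is determined by $m_w$ and $a$.

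Define a parity game $H'$ with positions $(t,Z,m)$, where $\emptyset\neq Z\subseteq R$ and $m$ is one of the functions $m_w$. It starts at $(t_0,\{(q_0,0)\},m_\epsilon)$. There are at most $|T|\,2^{|R|+|Q||R|}\le K$ positions. In each round the owner of $t$ picks a request, which updates $t$ and $m$. Then the controller does one of the following:

- she *waits*, which has color 1; or
- she *cuts* by picking $(q,c)\in Z$, which has color $c+2$, replaces $Z$ by $m(q)$, and resets $m$ to $m_\epsilon$.

The cuts divide the requests into blocks $w_0,w_1,\dots$. For $i\ge1$, the cut that ends $w_i$ selects a result of $w_{i-1}$, starting from the state selected at the previous cut.

Suppose she wins $\mathcal G_\omega$. In $H'$ she simulates her strategy and carries out its services privately, which is possible because there is no choice of outcome. She ends $w_i$ at the first opportunity after the simulation has served all earlier blocks, and selects the result that it obtained on $w_{i-1}$. For $i=0$ she selects $(q_0,0)$. The simulation serves infinitely often and satisfies the parity condition, so she wins $H'$.

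Suppose she wins $H'$, and take a positional winning strategy. No position can recur without an intervening cut, since the environment could repeat that cycle forever. So each block has length at most $K$. In $\mathcal G_{2K}$ she admits requests as this strategy prescribes. At the cut ending $w_i$, for $i\geq1$, she serves $w_{i-1}$ with the selected result. The buffer holds at most two blocks, and she wins.

As $2K$-solvability implies $\omega$-solvability, solving $H'$ decides both. This takes doubly exponential time. ∎

**Lemma 5.** *In cases (c) and (d), $\omega$-solvability is equivalent to 1-solvability.*

*Proof.* In case (c), the environment has no choice at admissions. The controller can simulate a winning strategy for $\mathcal G_\omega$ with a private buffer, and actually admit each request just before serving it.

In case (d), suppose the instance is not 1-solvable. By determinacy, the environment has a winning strategy in $\mathcal G_1$. In $\mathcal G_\omega$, he follows it in a private play where every request is served on admission. He can do so because delegations are forced. When a request is really served, he repeats the outcome from the private play. Either the real play has finitely many services, or it has the same services as the private one. He wins in both cases. ∎

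The game $\mathcal G_1$ has exponential size and linearly many colors, so it can be solved in exponential time. Together with Lemmas 3–5, this gives our second result.

**Theorem 2.** *In cases (a) and (b), an instance is $\omega$-solvable if and only if it is $2K$-solvable, and this is decidable in 2EXPTIME. In cases (c) and (d), it is $\omega$-solvable if and only if it is 1-solvable, and this is decidable in EXPTIME. These statements hold for every constraint given by a deterministic parity automaton.*

### 5.2 Lower Bounds

The lower bounds use succinct versions of two constructions from [9]. To apply them, we must make independent behaviors evaluate a circuit in a way that lookahead cannot disturb.

A *circuit game* has an alphabet $\Delta$, Boolean registers initially set to zero, and a Boolean circuit. The environment issues arbitrary letters of $\Delta$ into a buffer, which the controller operates as before. To serve a letter, she supplies some choice bits. From the letter, these bits and the registers, the circuit computes new register values and a failure bit. She wins if she serves infinitely often without failure.

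**Lemma 6.** *From a circuit game over a fixed alphabet, one can compute in polynomial time a number $s$ and an unconstrained instance satisfying (a) and (b), with the following properties. The number of behaviors is linear in the size of the circuit. If the controller wins the circuit game with finite capacity $k$, the instance is $sk$-solvable. If the instance is $k$-solvable, she wins the circuit game with capacity $k$.*

*Proof.* Add a register for each letter bit, choice bit and gate. One evaluation is then a fixed sequence of *accesses*. An access reads the value $v$ of one register and replaces it by a value $v'$. The permitted pairs $(v,v')$ depend only on the place in the sequence, the current letter and the last two values read. Specifically:

- a letter bit is written as prescribed, and a choice bit is written freely;
- a gate is evaluated by two reads and a write;
- a new register value is copied by a read and a write;
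- the failure bit is tested by permitting only $(0,0)$.

Register $i$ becomes a behavior with states $0,1$ and transitions $v\xrightarrow{[i,v,v']}v'$. An access to it is represented by the requests
$$[i,0,0]\;[i,0,1]\;[i,1,0]\;[i,1,1]\;\sharp.$$
Let $U$ be the concatenation of these words over one evaluation, and put $s=|U|+1$. The target repeatedly issues a letter of $\Delta$ followed by $U$.

One further deterministic behavior is the only one that executes $\sharp$ and the letters of $\Delta$. It remembers the current letter, the place in the sequence and the last two values read. Within an access, it executes $\sharp$ only if it has received exactly three of the four preceding requests, and the missing one names a permitted pair.

The missing request must have gone to register $i$, which can execute it only if its value is $v$. So the ways of serving a word $aU$ correspond exactly to the evaluations on $a$ that do not fail.

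A strategy for the circuit game is transferred by admitting and serving whole words $aU$. In the other direction, admit a letter when its word begins to be admitted, and serve it when its word has been completely served. If at most $k$ requests are ever pending, then at most $k$ letters are. ∎

**Theorem 3.** *In each of cases (a) and (b), deciding whether some finite capacity suffices is 2EXPTIME-complete. Hardness holds for unconstrained instances satisfying both restrictions. For every $\ell\geq1$ there is such an instance, with $O(\ell)$ behaviors and size polynomial in $\ell$, whose least sufficient capacity is finite and at least $2^{2^\ell}$.*

*Proof.* Membership follows from Theorem 2. By Lemma 6, it is enough to prove both lower bounds for circuit games. Our circuits have a permanent *safe* mode in which they never fail. Entering it takes priority over failing in the same step.

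*Hardness.* 2EXPTIME equals alternating exponential space [13]. Fix an alternating machine for a complete language, all of whose computations halt. On a given input, its configurations are words of an exponential length $L$. We may assume that each configuration has successors numbered 0 and 1, and that halting configurations are their own successors. Each symbol of a successor is determined by its number and three adjacent symbols of the predecessor.

The environment writes *rows*, each consisting of a header in $\{\mathsf{copy},0,1\}$ and $L$ symbols. The header announces a copy or a successor of the previous row. A row is *new* if it is the first row or its header is not $\mathsf{copy}$. Using a binary address counter, a circuit of polynomial size enforces the following rules.

1. It becomes safe if the format is violated or the first row is not the initial configuration.
2. At the end of each new row, it stores a bit chosen by the controller. If that row is existential and the next header other than $\mathsf{copy}$ differs from this bit, it becomes safe.
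3. Once in the play, the controller may *object* at a symbol. The circuit stores the address, the symbol and its neighbors. At the same address in the next row, it becomes safe if the symbol there is wrong for that row's header, and fails otherwise.
4. It fails at the end of a row containing the rejecting state.

Suppose the machine accepts. The controller keeps $L+2$ letters in the buffer, chooses her bits according to an accepting strategy, and objects as soon as she sees that an objection will succeed. Every row completed before the circuit becomes safe is a configuration consistent with that strategy. So the circuit never fails.

Suppose the machine rejects. After each new row, the environment writes copies until that row has been served. He then writes the successor she chose if the configuration is existential, and a successor from which the machine rejects if it is universal. He makes no errors, so the circuit never becomes safe. If she keeps serving, it eventually fails. Thus he wins for every capacity.

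*Capacity.* Consider sequences of numbers from $\{0,\dots,2^\ell-1\}$. A *$j$-pair* consists of two occurrences of $j$ with only smaller numbers between them. Over $m$ values, the longest sequence without a pair has length $2^m-1$ [9]. Indeed, the largest value occurs at most once, and the parts on its two sides are arbitrary pair-free sequences over the other values.

The environment writes such numbers bit by bit. When serving the first bit, the controller chooses a number $j$. The circuit becomes safe when a $j$-pair is completed, and otherwise fails when two consecutive numbers are equal. It stores $j$, the current and previous numbers, the bit position and a few flags, and it has size $O(\ell)$.

With capacity $\ell\,2^{2^\ell}$, she sees a pair before choosing, and takes the value of the first pair to be completed. Equal consecutive numbers form a pair, so she wins. With capacity below $2^{2^\ell}$, the environment starts with a longest pair-free sequence. She must choose $j$ before anything beyond it is admitted. He then appends $j'j'$ for some $j'\ne j$, and the circuit fails. ∎

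## 6 Conclusions

A request buffer keeps composition decidable as long as one of the four kinds of choice is missing. With all four, a finite system and a finite target can force the supervisor to simulate any queue machine. The plant $\mathcal G_k$ is finite for each finite $k$, so any given capacity can be tested with standard synthesis algorithms. By Theorem 1, however, no algorithm can tell in general when to stop trying larger ones.

Lookahead in composition was introduced by Gerede et al. [6]. Löding and Repke [7] showed that the existence of a bounded-lookahead delegator for a nondeterministic finite automaton is decidable. In their setting, all nondeterminism is resolved by the delegator. They also state a PSPACE upper bound. Applied to the product of the target and the behaviors, that bound appears to conflict with Theorem 3 unless EXPSPACE equals 2EXPTIME. The same tension arises between it and the EXPTIME-hardness of safety delay games [9]. Our proofs do not use it. For nondeterministic behaviors without constraints, one could first build the belief-level system of [5] and then solve a delay game on it. That costs one exponential more than Lemma 3.

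The closest game models are delay games [8, 9], games under delayed control [16] and buffered simulation [15]. In each, only one player chooses the letters that are fixed in advance. Simulation with one unbounded buffer is decidable, and high undecidability was obtained there with two buffers [15]. Theorem 1 needs only one, because both players act at both of its ends.

Several of our techniques have precedents. The block arguments of Section 5 descend from [8, 9], and letting the delaying player choose the cuts is familiar from the synthesis of continuous functions [17]. The copied rows and the pairs in Theorem 3 come from [9]. Encoding a choice by the behavior that receives a request appears in [3]. Enforcing a move by the threat of an endgame, as our referee does, is in the spirit of Defender's forcing [18]. What Section 4 adds is the use of calls and echoes to check the supervisor's schedule, which no component of the system can observe.

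Two questions remain open here. The first is to find structural conditions, such as limits on where devices can fail, that restore decidability while retaining all four kinds of choice. The second concerns constraints given by a marked language, as suggested in [1], which require only that completion remain possible. Such requirements are not parity conditions on individual executions, and Theorem 2 does not cover them.
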